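# Finding the Binding Bounds in Entropy, Power and Search Allocation Problems Takes Order N log N Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study separable convex resource allocation with $N$ bounded variables and one linear resource constraint, for three explicit families of objective functions. Consider an algorithm that determines exactly which bounds are binding, for all real data, in a number of steps bounded in terms of $N$. We prove that in the worst case it needs $(\frac12-o(1))N\log_2N$ evaluations of exp, ln or similar functions, even if arithmetic, comparisons and roots of polynomials are free. Allowing a constant error probability lowers this bound by a constant factor only. Breakpoint search is therefore optimal up to a constant factor. The model has no rounding operation and no exact solver for the $N$-term multiplier equation, and the precision of the data is unrestricted.

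## 1 Introduction

The subject of this paper is the resource allocation problem

$$\min\ \sum_{k=1}^N f_k(d_k)\quad\text{s.t.}\quad \sum_{k=1}^N g_k(d_k)\le D,\qquad l_k\le d_k\le u_k\ \ (k=1,\dots,N),\tag{1}$$

where $0<l_k<u_k$ and the functions come from one of the following families. All parameters are positive and are part of the input.

| Family | $f_k(d)$ | $g_k(d)$ | Unconstrained usage |
|---|---|---|---|
| entropy | $d\ln(\theta_kd/w_k)-d$ | $\theta_kd$ | $w_ke^{-\theta_kx}$, with $x=\lambda$ |
| power ($\theta_k<1$) | $\frac{\theta_kw_k}{1-\theta_k}(d/w_k)^{1-1/\theta_k}$ | $d$ | $w_ke^{-\theta_kx}$, with $x=\ln\lambda$ |
| search | $\theta_kd+c_kw_ke^{-d/w_k}$ | $d$ | $w_k\ln\frac{c_k}{\theta_k+x}$, with $x=\lambda$ |

The first family is Kullback–Leibler projection onto the intersection of a box and a half-space. The second describes isoelastic demands with different elasticities, and the third is optimal search with a linear cost of effort. The last column gives $g_k(d)$ at the minimizer of $f_k+\lambda g_k$. The values of $x$ at which this minimizer reaches $l_k$ or $u_k$ are the *breakpoints*.

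Once the binding bounds are known, (1) reduces to one equation in $x$, so the classical algorithms concentrate on finding them. Zipkin (1980) and Bitran and Hax (1981) solve a series of relaxed problems, and Nielsen and Zenios (1992) sort the breakpoints. De Waegenaere and Wielhouwer (2012) show that neither is necessary. Their algorithm finds the binding bounds with, on average, $O(N)$ comparisons and $O(\log N)$ trial values of the multiplier, and only then solves an equation. Patriksson and Strömberg (2015) survey the field, and Wright and Rohal (2014) study problems without closed form solutions numerically.

Ordering thus takes linear time, but each trial value may still require $N$ function evaluations. For quadratic $f_k$ and linear $g_k$ this cost can be avoided, because the variables known to be interior merge into a single linear term. The total time is then $O(N)$ (Brucker 1984, Kiwiel 2008). Similar savings occur in special cases of our families. Exponential terms with equal $\theta_k$ merge, and logarithms with equal $w_k$ combine into the logarithm of a product. An argument that treats the $f_k$ as black boxes therefore cannot decide whether linear time is possible.

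We show that it is not. For each family, an exact algorithm whose number of steps is bounded in terms of $N$ needs at least

$$\tfrac12N\log_2(N/\log_2N)-4N$$

evaluations on some real instance, whereas $N\log_2N+5N$ suffice. The algorithm may read all parameters, perform semialgebraic operations free of charge, and apply exp and ln to anything it has computed. It may not round to integers or solve the multiplier equation exactly in a single step. To our knowledge, no superlinear lower bound was known for this task in these families.

The proof places the breakpoints in nested clusters. We show that an algorithm cannot distinguish between multipliers inside a cluster until its results contain about $N$ quantities that, in the limit, satisfy differential equations specific to that cluster. Almost all of these quantities are algebraically independent across the clusters of one level. This prevents the algorithm from sharing the work between clusters.

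Section 2 defines the model and characterizes the first evaluation that gives information inside a cluster. Section 3 derives the lower bound. Section 4 compares it with existing algorithms and lower bounds, and Section 5 concludes.

## 2 Characterization of the first informative evaluation

**The model.** An analytic function $G$ on an open interval is called *first order* if
$$G'(z)=\rho(z,G(z))$$
for a real rational function $\rho$ whose denominator does not vanish on the graph of $G$. Examples are exp, ln, arctan and, on $z>0$, real powers and the Lambert function.

An *algorithm* for $N$ variables is a finite tree with three kinds of nodes:

- A *test* branches on a semialgebraic condition on the input and the earlier results.
- An *evaluation* computes $G(z)$, where $G$ is first order and $z$ is a semialgebraic function of the input and the earlier results.
- A *leaf* outputs a set of indices.

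Only evaluations are counted. The output is *correct* if it equals $\{k:d_k^*=l_k\}$, where $d^*$ is the optimal solution. By adding tests, we may assume that no function is ever called outside its domain. A *randomized algorithm* is a probability distribution on finitely many such trees.

**The instances.** Let $N\ge4$, and put
$$h=\lfloor\log_2(N/\log_2N)\rfloor,\qquad M=2^h,\qquad n=N-M\ge M .$$
Let $\varphi(x;\theta)=e^{-\theta x}$ for the entropy and power families. For the search family take all $c_k=4$ and $\varphi(x;\theta)=\ln(4/(\theta+x))$.

The first $n$ variables have parameters $p=(w_1,\dots,w_n,\theta_1,\dots,\theta_n)\in Q=(\frac13,\frac23)^{2n}$ and bounds $\frac1{100}$ and $100$. For $x\in[\frac12,\frac32]$ these bounds are not binding, and the variables together use
$$S(x;p)=\sum_{k=1}^nw_k\varphi(x;\theta_k).$$
On this range the first derivatives of $S$ are bounded, and $\partial_xS$ is negative and bounded away from zero.

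Let $r$ be a large real parameter and $\delta_i=\exp(-r^i)$. For a nonempty binary string $v$, let $v^-$ be $v$ without its last digit, and let $\nu(v)$ be one plus the binary value of $v$. Define
$$t_\emptyset=1,\qquad t_v=t_{v^-}+\delta_{|v|}^{\,\nu(v)}\qquad(1\le|v|\le h).$$

Each of the $M$ strings $v$ of length $h$ gets one further variable, with $w=\delta_{h+2}$ and $\theta=\frac12$. Its bounds are chosen so that it reaches the upper bound at $x=\frac12$ and the lower bound at $x=t_v+\delta_{h+1}$. An instance is now determined by $(r,p,D)$.

Take $|v|=h$, $D=S(t_v;p)$ and $r$ large. The further variables use $O(\delta_{h+2})$ in total, so the optimal $x$ lies in $(t_v,t_v+\delta_{h+1})$. The distances between the $t_{v'}$ are much larger than $\delta_{h+1}$. Hence the variable of $v'$ is at its lower bound exactly when $t_{v'}<t_v$. In particular, *these $M$ instances have $M$ different correct outputs*.

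**Germs.** Fix a randomized algorithm. Call a set or function *definable* if it is given by a first-order formula over $\mathbb R$ that uses $+,\cdot,<,\exp$ and the finitely many functions and real constants of the algorithm, including the coefficients of the functions $\rho$. There are countably many definable functions.

We use the following published results.

- This structure is *o-minimal*: every subset of $\mathbb R$ that is definable with real parameters is a finite union of points and intervals. This is due to Wilkie (1996) for exp. For first order functions, whose graphs are Rolle leaves of $dy-\rho\,dz$, it follows from Speissegger (1999).
- In an o-minimal structure, the number of these points and intervals is uniformly bounded in a definable family. Definable functions of one variable are eventually monotone, definable functions are $C^1$ outside a closed null set, and definable families of nonempty sets have definable selections (van den Dries 1998).

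Let $\mathcal H$ consist of the germs at $r=+\infty$ of functions definable with real parameters. Let $K\subset\mathcal H$ consist of the germs of definable functions. By o-minimality and definable selection, a first-order statement holds in $\mathcal H$ exactly when it holds for all large $r$. Thus $\mathcal H$ is a real closed field, and the intermediate value and mean value theorems hold in it for definable functions.

For $0\le i\le h$ we use the following notation, in which $a$ ranges over the rationals:

- $\mathcal O_i=\{y\in\mathcal H:|y|\le\exp(r^a)\text{ for all }a>i\}$,
- $\mathfrak m_i=\{y\in\mathcal H:|y|\le\exp(-r^a)\text{ for some }a>i\}$,
- $W_v=t_v+\mathfrak m_{|v|}$, the *window* of $v$.

The ring $\mathcal O_i$ is a convex valuation ring with maximal ideal $\mathfrak m_i$. Windows are convex, and $W_v\subset W_{v^-}$. Moreover, for $i\ge1$,
$$\sum_{|v|=i}m_vt_v\notin\mathfrak m_i\quad\text{for integers }m_v\text{ not all zero}.\tag{2}$$
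Indeed, the sum is a nonzero polynomial in $\delta_1,\dots,\delta_i$. One of its monomials dominates the others, and that monomial has size at least $\exp(-Cr^i)$ for some $C$.

**Lemma 1** *There is a point $p^0\in Q$ such that the following holds for every definable function $\psi(r,p)$.*

*i) For all large $r$, the function $\psi(r,\cdot)$ is $C^1$ near $p^0$.*

*ii) If $\psi(r,p^0)\in\mathfrak m_i$, then $\partial_q\psi(r,p^0)\in\mathfrak m_i$ for every coordinate $q$ of $p$.*

**Proof:** By countability, it suffices to show that each $\psi$ excludes only a null set of points.

If i) fails at a point, then by o-minimality it fails there for all large $r$, and hence for some integer $r$. Each integer $r$ excludes a null set.

For ii), multiply $\psi$ by a suitable $\exp(r^a)$. It then suffices to exclude the points at which $|\psi|\le1$ eventually while $|\partial_q\psi|\to\infty$. Let $X_{r,C}$ be the set of $p\in Q$ near which $\psi(r,\cdot)$ is $C^1$ and at which $|\psi|\le1$ and $|\partial_q\psi|\ge C$. A line in direction $q$ meets $X_{r,C}$ in at most $B$ points and intervals, where $B$ does not depend on $r$, $C$ or the line. Each interval has length at most $2/C$, so $X_{r,C}$ has volume at most $2B/C$.

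A point to be excluded lies in $X_{r,C}$ for all large integers $r$. By Fatou's lemma, such points form a set of measure at most $2B/C$. Now let $C\to\infty$. □

Fix such a $p^0$. Part i), applied to indicator functions, shows that a definable property which holds at $(r,p^0)$ for all large $r$ also holds, for each large $r$, in a neighbourhood of $p^0$.

For $x\in W_\emptyset$ and a definable function $\psi(r,p,D)$, write
$$\psi[x]=\psi\big(r,p^0,S(x;p^0)\big)\in\mathcal H.$$
We say that a property holds *near* $x$ if, for each large $r$, it holds in a neighbourhood of $(p^0,S(x;p^0))$ in $(p,D)$-space. Then

> (∗) A definable property that holds at every point of $W_v$ holds near every point of $W_v$.

To see this, let $x\in W_v$ and choose $\gamma=\exp(-r^a)$ with $a>|v|$ and $|x-t_v|<\gamma$. Consider the statement that the property holds at $(r,p,S(x';p))$ whenever $|x'-t_v|\le\gamma$. It is definable and true at $p^0$, hence true near $p^0$. Since $\partial_xS\ne0$, (∗) follows.

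**What the algorithm knows.** Fix one of the trees. Put $y_1=D$. Let $y_{s+1}(r,p,D)$ be the result of the $s$th evaluation, or $0$ if the algorithm stops earlier.

Let $\mathcal A_s$ be the ring of all semialgebraic functions, defined over $\mathbb Q$, of $p,y_1,\dots,y_s$ and finitely many definable functions of $r$. Call $W_v$ *uniform at time $s$* if, for each $\psi\in\mathcal A_s$, the sign of $\psi[x]$ is constant on $W_v$. Every window is uniform at time $0$. Uniformity passes to smaller windows and to earlier times.

Suppose $W_v$ is uniform at time $s$. Let $F_s(v)$ be $\mathcal A_s$ modulo the functions that vanish on $W_v$. For every $x\in W_v$, the map $\psi\mapsto\psi[x]$ identifies $F_s(v)$ with the real closure of $K(p^0,y_1[x],\dots,y_s[x])$ in $\mathcal H$. The resulting order does not depend on $x$, and so neither does membership in $\mathcal O_i$ or $\mathfrak m_i$. Each step in time adds at most one to the transcendence degree.

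If also $s\ge1$, all tests before the $s$th evaluation have constant outcomes on $W_v$. Either the algorithm stops on all of $W_v$, or
$$y_{s+1}=G(z)\ \text{ on }W_v\tag{3}$$
for a single first order function $G$ and a single $z\in\mathcal A_s$.

Let $\nabla$ denote the gradient in the $2n+1$ variables $(p,D)$.

**Lemma 2** *Let $|v|=i$, and let $W_v$ be uniform at time $s$.*

*i) All members of $\mathcal A_s$, and also $y_{s+1}$, are $C^1$ near every point of $W_v$. The partial derivatives define derivations of $F_s(v)$ that vanish on $K$.*

*ii) These derivations preserve $F_s(v)\cap\mathfrak m_i$ and $F_s(v)\cap\mathcal O_i$.*

**Proof:** i) We use induction on $s$. Call $\psi\in\mathcal A_s$ *good* if it is $C^1$ near every point of $W_v$ and its partial derivatives agree on $W_v$ with members of $\mathcal A_s$. By (∗), goodness and the derivatives depend only on the class of $\psi$ in $F_s(v)$.

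Nonzero classes vanish nowhere on $W_v$, so the good classes form a field. This field contains $K$ and $p$. For $s\ge1$ it contains $F_{s-1}(v)$, by induction. It then also contains $y_s$, since either $y_s$ is $D$ or $0$, or (3) and (∗) give $\nabla y_s=\rho(z,y_s)\nabla z$.

Every $\psi\in F_s(v)$ is therefore a root of a monic polynomial with good coefficients and nonzero discriminant. For some $j$, the semialgebraic condition that $\psi$ is its $j$th real root holds at one point of $W_v$. By uniformity it holds at all points of $W_v$, and by (∗) near them. The implicit function theorem now shows that $\psi$ is good.

The assertion about $y_{s+1}$ follows from (3) and (∗), or is immediate if $y_{s+1}$ is $D$ or $0$.

ii) Suppose $|\psi|\le\exp(-r^a)$, and choose a rational $b$ with $i<b<a$. Apply the mean value theorem on $[t_v,t_v+\exp(-r^b)]\subset W_v$. It yields a point at which
$$|\partial_D\psi\cdot\partial_xS|\le2\exp(r^b-r^a).$$
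Hence $\partial_D\psi\in\mathfrak m_i$ at that point, and so on all of $W_v$.

Lemma 1, applied to $\psi(r,p,S(t_v;p))$, shows that $\partial_q\psi+\partial_qS\,\partial_D\psi\in\mathfrak m_i$ at $t_v$. Hence $\partial_q\psi\in\mathfrak m_i$ as well.

If $\psi\in\mathcal O_i$, apply what was just proved to $\exp(-r^a)\psi$ for each $a>i$. This bounds every derivative of $\psi$ by $\exp(r^a)$. □

Consequently, the residue field
$$\bar F_s(v)=(F_s(v)\cap\mathcal O_i)/(F_s(v)\cap\mathfrak m_i)$$
inherits $\nabla$. We keep the symbols $t_v$ and $\theta_k$ for their residues. The next theorem describes what this field must contain just before the window ceases to be uniform.

**Theorem 1** *Let $|v|=i\ge1$, and let $W_v$ be uniform at time $s$ but not at time $s+1$. Write $\bar F=\bar F_s(v)$. Then there are nonzero $E_{v,1},\dots,E_{v,n}\in\bar F$ and a vector $\omega_v\in\bar F^{2n+1}$ such that, for all $k$,*
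$$\begin{aligned}\nabla E_{v,k}+t_vE_{v,k}\nabla\theta_k&\in\bar F\omega_v&&\text{(entropy and power)},\\ \nabla E_{v,k}+(\theta_k+t_v)^{-1}\nabla\theta_k&\in\bar F\omega_v&&\text{(search)}.\end{aligned}\tag{4}$$

**Proof:** Write $F=F_s(v)$ and $y=y_{s+1}$. Either $s=0$ and $y=D$, or (3) holds.

Over a real closed field, every semialgebraic condition on one element is decided by comparisons with elements of that field. Hence there is a $\chi\in\mathcal A_s$ for which the sign of $y-\chi$ is not constant on $W_v$.

By continuity, the zero set of $y-\chi$ has a boundary point $\xi\in W_v$. For fixed $(r,p)$, the zero set of $x\mapsto(y-\chi)(r,p,S(x;p))$ in $(\frac12,\frac32)$ has a bounded number of boundary points. Listing them in order shows that $\xi$ is the germ of $\xi(r,p^0)$ for a definable function $\xi(r,p)$. Put
$$Z(r,p)=S(\xi(r,p);p).$$
By Lemma 1, for large $r$ and $p$ near $p^0$, the function $Z$ is $C^1$ and
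$$(y-\chi)(r,p,Z(r,p))=0.\tag{5}$$

The main point is that the slope of the surface $D=Z$ is already represented in $F$, without $y$. Define $\zeta\in F^{2n+1}$ by
$$\zeta=\rho(z,\chi)\nabla z-\nabla\chi\quad(s\ge1),\qquad\zeta=\nabla D-\nabla\chi\quad(s=0).$$
Since $\chi[\xi]=y[\xi]$, the denominator of $\rho(z,\chi)$ is nonzero at $\xi$, and hence in $F$. For the same reason, $\zeta[\xi]=\nabla(y-\chi)[\xi]$.

We claim that $\zeta_D\ne0$. For $s=0$ it equals $1$. If it vanished for $s\ge1$, then on $W_v$ both $y$ and $\chi$ would solve the ordinary differential equation
$$\partial_DY=\rho(z,Y)\,\partial_Dz,$$
and they agree at $\xi$. For any $x\in W_v$ and all large $r$, uniqueness of solutions on the real segment from $\xi$ to $x$ would then give $y[x]=\chi[x]$. This contradicts the choice of $\chi$.

For each coordinate $q$ of $p$, put $H_q=-\zeta_q/\zeta_D\in F$. Differentiating (5) gives $H_q[\xi]=\partial_qZ(r,p^0)$. Since $\xi-t_v\in\mathfrak m_i$, we have $Z(r,p^0)-S(t_v;p^0)\in\mathfrak m_i$. Lemma 1 therefore yields
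$$H_q[\xi]-\partial_qS(t_v;p^0)\in\mathfrak m_i .$$
Thus every $H_q$ lies in $\mathcal O_i$. Moreover, $E_k:=H_{w_k}$ satisfies $E_k[\xi]-\varphi(t_v;\theta_k^0)\in\mathfrak m_i$. In particular, $E_k\notin\mathfrak m_i$.

Now apply Lemma 1 to the definable function $E_k(r,p,Z(r,p))-\varphi(t_v;\theta_k)$. By the chain rule,
$$(\partial_qE_k+H_q\partial_DE_k)[\xi]\equiv\partial_q\varphi(t_v;\theta_k)\big|_{p=p^0}\pmod{\mathfrak m_i}.$$
The right-hand side is zero unless $q=\theta_k$. For $q=\theta_k$ it is congruent to $-t_vE_k[\xi]$ in the entropy and power families, and it equals $-(\theta_k^0+t_v)^{-1}$ in the search family.

Letting $E_{v,k}$ and $\omega_v$ be the residues of $E_k$ and $(-H,1)$, we obtain (4). □

## 3 The Lower Bound

Keep the tree fixed. Call a string $v$ with $1\le|v|\le h$ *split* if $W_v$ fails to be uniform at some time. In that case, let $\ell(v)$ be the last time at which it is uniform. Nonempty prefixes of split strings are split. Put $\ell(\emptyset)=0$ and
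$$\Delta(v)=\begin{cases}\ell(v)-\ell(v^-)\ \ge0&\text{if }v\text{ is split},\\0&\text{otherwise}.\end{cases}$$

The next theorem shows that the work for different windows of one level can hardly be shared.

**Theorem 2** *Let $1\le i\le h$, and let $J_i$ be the set of split strings of length $i$. Then*
$$(n-M)\,|J_i|\ \le\ 2n+\sum_{1\le|v|\le i}\Delta(v).\tag{6}$$

**Proof:** Assume $J_i\ne\emptyset$. We construct one field $\Omega$ that contains the elements of Theorem 1 for all $v\in J_i$, and estimate its transcendence degree in two ways.

*Upper estimate.* For each prefix $v$ of a member of $J_i$, put $F(v)=F_{\ell(v)}(v)$. Then $F(v^-)$ is an ordered subfield of $F(v)$ with the same derivations, and the extension has transcendence degree at most $\Delta(v)$.

Take residues of all these fields with respect to the same ring $\mathcal O_i$, and call the results $\bar F(v)$. Each $F(v)$ is a subfield of some $F(v')$ with $v'\in J_i$, so by Lemma 2 the derivations pass to $\bar F(v)$.

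Algebraically independent residues lift to algebraically independent elements. Indeed, a relation between the lifts can be divided by its largest coefficient and then reduced. Hence $\bar F(v)$ has transcendence degree at most $\Delta(v)$ over $\bar F(v^-)$. Likewise, $\bar F(\emptyset)$ has transcendence degree at most $2n$ over the residue field $\bar K$ of $K$.

We use two standard facts.

- The residue field of a convex valuation ring in a real closed field is real closed (Cherlin and Dickmann 1983). So $\bar F(v^-)$ is algebraically closed in its ordered extension $\bar F(v)$.
- If $L$ has characteristic zero and is algebraically closed in $L'$, then $\Omega\otimes_LL'$ is a domain for every field $\Omega\supset L$ (Lang 2002, Chapter VIII, §4).

Start with $\Omega=\bar F(\emptyset)$. Take the nonempty prefixes $v$ in order of length, and each time replace $\Omega$ by the field of fractions of
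$$\Omega\otimes_{\bar F(v^-)}\bar F(v).$$
The derivations extend by the product rule. The final field contains all the $\bar F(v)$, and
$$\operatorname{trdeg}_{\bar K}\Omega\le2n+\sum_{1\le|v|\le i}\Delta(v).\tag{7}$$

*Lower estimate.* The $\nabla\theta_k$ are $n$ distinct unit vectors, and there are at most $M$ vectors $\omega_v$. So there is a set $I$ of at least $n-M$ indices for which the $\nabla\theta_k$, $k\in I$, are linearly independent modulo the span of the $\omega_v$.

For $k\in I$, choose $\alpha_k\in\Omega^{2n+1}$ with $\alpha_k\cdot\nabla\theta_k=1$ that is orthogonal to every $\omega_v$ and to $\nabla\theta_j$ for all $j\in I\setminus\{k\}$. The derivation $T_k=\alpha_k\cdot\nabla$ vanishes on $\bar K$. By (4), it annihilates $E_{v,j}$ for $j\in I\setminus\{k\}$, and
$$T_kE_{v,k}=-t_vE_{v,k}\qquad\text{or}\qquad T_kE_{v,k}=-(\theta_k+t_v)^{-1},$$
according to the family. We claim that the $E_{v,k}$, for $v\in J_i$ and $k\in I$, are algebraically independent over $\bar K$.

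Consider first the entropy and power families. A monomial $\prod E_{v,k}^{m_{v,k}}$ is nonzero, and it is an eigenvector of $T_k$ with eigenvalue $-\sum_vm_{v,k}t_v\in\bar K$. By (2), different monomials have different tuples of eigenvalues. They are therefore linearly independent over $\bar K$, which is the claim.

Consider next the search family. The $\theta_k$, $k\in I$, are algebraically independent over $\bar K$, since $T_k$ acts on polynomials in them as $\partial/\partial\theta_k$. On the polynomial ring $\bar K(\theta_I)[X_{v,k}]$, let $T_k$ act as
$$\frac\partial{\partial\theta_k}-\sum_v\frac1{\theta_k+t_v}\frac\partial{\partial X_{v,k}}.$$
The substitution $X\mapsto E$ commutes with each $T_k$.

Suppose that the kernel of this substitution is nonzero. Choose a nonzero $P$ in it with least degree $m\ge1$ and, subject to this, with the fewest terms of degree $m$. Scale $P$ so that one of these terms has coefficient $1$. Minimality gives $T_kP=0$ for all $k\in I$. In particular, the coefficients of degree $m$ lie in $\bar K$.

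The operators $\partial/\partial X_{v,k}$ commute with all the $T_j$. Applying a suitable choice of $m-1$ of them to $P$ gives a polynomial $\sum b_{v,k}X_{v,k}+R(\theta_I)$ that every $T_k$ annihilates, where the $b_{v,k}\in\bar K$ are not all zero. Thus
$$\frac{\partial R}{\partial\theta_k}=\sum_v\frac{b_{v,k}}{\theta_k+t_v}\qquad(k\in I).$$
By (2), the $t_v$ are distinct in $\bar K$. The derivative of a rational function has no simple pole, so all $b_{v,k}$ are zero. This contradiction proves the claim.

In both cases $\operatorname{trdeg}_{\bar K}\Omega\ge(n-M)|J_i|$. Together with (7), this gives (6). □

Our main result follows by summing (6) over the levels.

**Theorem 3** *Let $N\ge4$ and $0\le\eta<1$, and fix the entropy, power or search family. Suppose that a randomized algorithm, in the sense of Section 2, is correct with probability at least $1-\eta$ on every feasible instance with $N$ variables. Then on some instance its expected number of evaluations is at least*
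$$\frac{1-\eta}2\,N\log_2\frac N{\log_2N}-4N .$$

**Proof:** Consider the $M$ instances $(r,p^0,S(t_v;p^0))$ with $|v|=h$. By o-minimality, each tree follows a fixed path on each of them once $r$ is large enough. Fix such an $r$, large enough also for the $M$ correct outputs to be different.

For one tree, let $C$ be the average number of evaluations on these instances, and let $\pi$ be the fraction that it answers correctly.

If $v$ is split, then $y_{\ell(v)+1}$ is either $D$ or the result of an evaluation that is carried out on all of $W_v$. So the tree makes at least $\ell(v)$ evaluations on every instance whose string extends $v$. The $\Delta$'s telescope along the prefixes of a string, and therefore
$$C\ge\sum_{1\le|v|\le h}2^{-|v|}\Delta(v).\tag{8}$$

If $v$ is not split, all instances whose strings extend $v$ receive the same output, so at most one of them is answered correctly. Hence $\pi M\le|J_i|2^{h-i}+2^i$ for each $i$. Dividing by $M$ and summing gives
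$$\sum_{i=1}^h2^{-i}|J_i|\ge\pi h-2.\tag{9}$$

Multiply (6) by $2^{-i}$ and sum over $i$. Each $\Delta(v)$ receives a total weight of at most $2^{1-|v|}$. With (8) and (9) we obtain
$$(n-M)(\pi h-2)\le2n+2C.$$
We have $n-M=N-2M$, $Mh\le N$ and $h\ge\log_2(N/\log_2N)-1$. It follows that
$$C\ge\tfrac\pi2Nh-3N\ge\tfrac\pi2N\log_2(N/\log_2N)-4N .$$

Now average over the trees. The mean of $\pi$ is at least $1-\eta$, so one of the $M$ instances has at least the stated expected cost. □

**Corollary 1** *Consider a real random access machine with unit-cost arithmetic, comparisons, radicals, first order functions and coin flips, but no rounding of reals to integers. For each of the three families, finding the binding bounds with error probability at most $\frac13$ takes worst-case expected time $\Omega(N\log N)$.*

**Proof:** Suppose the expected time is at most $T$ on every instance with $N$ variables. Stop the program after $\lceil6T\rceil$ steps. By Markov's inequality, the error probability is then at most $\frac12$. Each of the finitely many sequences of coin flips gives a finite tree, so Theorem 3 applies. □

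## 4 Computational Efficiency

We first record the cost of the standard median version of breakpoint search (see Wright and Rohal 2014). We then relate Theorem 3 to earlier work.

**Proposition 1** *For each of the three families, the binding bounds of a feasible instance can be found deterministically with at most $N\log_2N+5N$ evaluations and $O(N\log N)$ other operations.*

**Proof:** Computing the breakpoints takes $2N$ evaluations. At a trial multiplier, computing the total usage takes at most one evaluation per variable.

One trial at $\lambda=0$ shows whether the resource constraint can be dropped. If it cannot, try the median of the remaining breakpoints. The usage is continuous and nonincreasing. So the trial either finds the optimum, or places the optimal multiplier relative to at least half of the remaining breakpoints. At most $\log_2N+2$ such trials are needed. □

The table summarizes the situation for algorithms that make no errors.

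| | Evaluations before root searching |
|---|---|
| De Waegenaere and Wielhouwer | $O(N\log N)$ on average |
| Median breakpoint search | at most $N\log_2N+5N$ |
| Every algorithm of Section 2 | at least $\frac12N\log_2N-O(N\log\log N)$ on some instance |

### 4.1 Comparison with De Waegenaere and Wielhouwer

Partial ranking reduces the ordering work to $O(N)$, while the $O(\log N)$ trials cost $O(N\log N)$ evaluations. By Theorem 3, no further change of method can lower this order for the three families. Their algorithm is thus optimal up to a constant factor, and the median version is within a factor $2+o(1)$ of the least possible number of evaluations.

The conclusion does not depend on the parametrization in Section 1. Any other parametrization that can be reached with $O(1)$ evaluations per variable changes the bound by $O(N)$.

### 4.2 Comparison with Zipkin and with Bitran and Hax

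These methods use exact roots of intermediate equations. In our families such roots are not operations of the model. On the instances of Section 2, the exact root of $S(x;p)=D$ would reveal the answer.

Theorem 3 does cover every implementation by Newton, secant or higher order steps, provided that it identifies the bounds exactly and that its number of steps is bounded in terms of $N$. The theorem does not exclude faster algorithms for data of limited precision, because the hard instances have extremely close breakpoints.

### 4.3 Comparison with earlier lower bounds

The lower bounds of Hochbaum (1994) concern the computation of the allocation itself, and they grow with the budget or the required accuracy. Theorem 3 concerns the finite question of which bounds are binding, and its bound depends on $N$ alone.

Ben-Or (1983) bounds the depth of algebraic computation trees through the geometry of the set to be recognized. Grigoriev and Vorobjov (1996) treat trees with elementary transcendental functions, and theirs is the closest earlier model. Such bounds reflect the size of a description of the set. In our problem, a proposed set of binding bounds can be checked with $O(N)$ operations, by trials at the two ends of the corresponding multiplier interval. The additional factor $\log N$ is a cost of finding the answer, which is why Theorem 2 combines different branches of the computation.

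Several ingredients of the proof have classical sources:

- Lemma 1 is a form of the principle that limits of definable families commute with differentiation almost everywhere (compare van den Dries 1997).
- Eliminating the last function of a Pfaffian chain through its differential equation, as in the definition of $\zeta$, is a device of Khovanskii (1991).
- The two independence arguments in Theorem 2 are cases of the Kolchin–Ostrowski theorem (Kolchin 1968).
- The geometric weighting of the levels resembles the chronogram method of Fredman and Saks (1989).

## 5 Conclusion

For the entropy, power and search families with arbitrary real data, identifying the binding bounds takes $\Theta(N\log N)$ time on a real machine with unit-cost exp and ln and no rounding. Partial ranking removes the cost of sorting, but a cost of the same order remains in the function evaluations. Neither knowledge of the formulas nor randomization avoids it.

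The proof relies on transcendence. It gives no bound for algebraic response functions, such as the square roots that arise in lot sizing.
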